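# Limits of the Interactive Weight-Space Approach: A Dichotomy for Convex Weight Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Moazeni and Tunçel search the weighted analytic centers of a polytope for one that maximizes a decision maker's unknown concave utility, with weights ranging over the whole simplex. We study which restrictions on the weights this approach can tolerate. Suppose that the utility is a concave Lipschitz function of $k\ge2$ slack variables, and that the weights of these $k$ variables must lie in a relatively closed convex region $R$. If the square roots of the points of $R$ form a convex set, and every supporting inequality of $R$ has just one negative coefficient (constant term included), then $O(k\ln(k/\epsilon))$ supergradient questions give accuracy $\epsilon$ on every polytope. For every other region, every algorithm, even a randomized one, needs $\Omega(\epsilon^{-1/2})$ questions in the worst case over polytopes. The worst case is $\Theta(\epsilon^{-(k-1)/2})$ for compact regions in the open simplex, and for regions having a facet with no zero coefficient. Interval bounds on the weights force this rate already on the unit cube.

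## 1. Introduction

Weights are a common way to express that some requirements of a decision problem matter more than others. Karimi, Moazeni and Tunçel [7] built an interactive approach to robust linear optimization on this idea. Each weight vector selects a weighted analytic center of the feasible polytope. The Decision Maker (DM) supplies a supergradient of her utility function there, and the answer is turned into a cut.

The DM attends only to a few slack variables, called *driving factors*. When their number is constant and the acceptable weights contain a ball of radius $\epsilon$, [7, Theorem 4.2] gives a bound of $O(\ln(1/\epsilon))$ iterations.

In [7], every weight vector in the simplex is allowed. In multi-criteria decision making, the weights are often restricted in advance [12]. Typical restrictions are:

- **Intervals:** each weight stays between two given numbers.
- **Rankings:** one factor receives at least as much weight as another.
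- **Polyhedral or conic regions:** the weights satisfy a system of convex constraints, as in the models of Hu and Mehrotra [5]. The authors of [7] name their use of the fixed simplex as a basic difference from those models.

We ask how far the logarithmic number of questions extends beyond the simplex. We answer this for all relatively closed convex regions for the weights of the driving factors.

### 1.1. Some earlier results

With unrestricted weights, the weighted centers fill the interior of the polytope [7, Section 3.2], so the DM faces a convex problem. Pressman and Jibrin [10] showed that for linear matrix inequalities the centers need not form a convex set. In our setting all constraints are linear, and nonconvexity can come only from the weight region.

Square roots of weights are the usual coordinates of target-following methods [6]. Nesterov's parabolic target space [9] uses the convexity of the inequalities $s_iy_i\ge v_i^2$ in primal and dual variables together. This idea is behind our positive result. We need convexity of the primal projection alone, which also holds for regions whose primal-dual description is not convex. We know of no earlier classification of these regions.

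Our lower bounds use the adversary method of Nemirovski and Yudin [8]. The device of hiding the optimum among points whose midpoints are infeasible is familiar from mixed-integer convex optimization; see [1] and its references. The work here lies in producing such points from an arbitrary region outside the tractable class. The matching upper bound uses Kelley's method [4] and a packing idea of Dudley [3].

### 1.2. Contributions and overview of this paper

We identify a class of *tame* regions and prove that these are exactly the regions that allow a logarithmic number of questions, uniformly over polytopes and concave Lipschitz utilities. All other regions require a power of $1/\epsilon$. We find the exact power for compact regions and for regions having a facet with no zero coefficient. The lower bounds are unconditional, and they hold for algorithms that know the polytope and have unlimited computing time.

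Table 1 lists some consequences. In particular, naming the *least* important factor preserves the logarithmic bound, while naming the *most* important of three or more factors destroys it.

**Table 1.** Worst-case number of questions for accuracy $\epsilon$.

| Restriction on the weights of the $k$ factors | Number of questions |
|---|---|
| Lower bounds only | $O(k\ln(k/\epsilon))$ |
| Factor 1 has the smallest weight | $O(k\ln(k/\epsilon))$ |
| Factor 1 has the largest weight, or a full ranking ($k\ge3$) | $\Omega(\epsilon^{-(k-2)/2})$ and $O(\epsilon^{-(k-1)/2})$ |
| Any compact convex region in the open simplex | $\Theta(\epsilon^{-(k-1)/2})$ |
| The factors carry at least half of the total weight | $\Theta(\epsilon^{-(k-1)/2})$ |

Section 2 fixes the model. Section 3 states the main theorems and proves convexity for tame regions. Sections 4 and 5 give the algorithms and the lower bounds. Section 6 contains examples, and Section 7 discusses the scope of the results. Two technical lemmas are proved in Appendix A.

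## 2. Formulation, notations, and assumptions

The vector of all ones is $e$, the unit vectors are $e_i$, and norms are Euclidean. The product $u\circ v$, as well as quotients, squares, square roots and exponentials of vectors, are componentwise. For $u\in\mathbb R^k$ we write $\hat u:=(1,u)\in\mathbb R^{k+1}$, with coordinates numbered $0,\ldots,k$.

Fix $k\ge2$. An *instance* is a system $Ax\le b$ of $m>k$ inequalities that has a bounded solution set and a strictly feasible point. The driving factors $\xi\in\mathbb R^k$ are the first $k$ entries of $s=b-Ax$. We assume that $\xi\le e$ on the solution set. Scaling the rows achieves this without moving the weighted centers. Let
$$
B_s:=\{b-Ax: Ax<b\},\qquad B_y:=\{y>0: A^\top y=0,\ b^\top y=1\}.
$$
For $w>0$ with $e^\top w=1$, the *weighted center* $s(w)$ maximizes $\sum_i w_i\ln s_i$ over $B_s$. By the optimality conditions [7, Section 3.2], a vector $s\in B_s$ equals $s(w)$ exactly when $w=s\circ y$ for some $y\in B_y$. Moreover, $s^\top y=1$ for all $s\in B_s$ and $y\in B_y$.

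The weights $\omega=(w_1,\ldots,w_k)$ of the driving factors lie in the open simplex
$$
\Delta:=\{\omega\in\mathbb R^k:\ \omega>0,\ e^\top\omega<1\}.
$$
A *weight region* is a nonempty convex set $R\subseteq\Delta$ that is closed relative to $\Delta$. We call $w$ *admissible* if $\omega\in R$.

Let $P$ and $Q$ be the projections of $B_s$ and $B_y$ onto the first $k$ coordinates. They are convex, and $\xi\circ\eta\in\Delta$ for all $\xi\in P$ and $\eta\in Q$. The factor vectors of the admissible centers form the set
$$
X=\{\xi\in P:\ \xi\circ\eta\in R\text{ for some }\eta\in Q\}.
$$
We consider only instances with $X\ne\emptyset$.

The DM has an unknown concave, 1-Lipschitz utility $U:\mathbb R^k\to\mathbb R$. A *question* is any point $\xi\in\mathbb R^k$. The answer consists of $U(\xi)$ and a supergradient at $\xi$ chosen by the DM. An algorithm knows $A$, $b$ and $R$, may randomize, and must return an admissible weight vector. It *succeeds* if the corresponding $\xi\in X$ satisfies $U(\xi)\ge\sup_XU-\epsilon$.

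Let $N_R(\epsilon)$ be the least $q$ such that, on every instance, some algorithm asking at most $q$ questions succeeds with probability at least $1/2$ for every DM. Asymptotic statements refer to $\epsilon\to0$. Their constants may depend on $R$ and $k$ unless we say otherwise.

## 3. Tame regions and their weighted centers

### 3.1. Definition and main theorems

A nonzero $\nu\in\mathbb R^{k+1}$ is a *supporting vector* of $R$ at $\omega^*\in R$ if $\nu^\top\hat\omega\ge0$ for all $\omega\in R$, with equality at $\omega^*$. Since $\hat\omega^*>0$, it has both a positive and a negative entry. We call $\nu$ *flat* if $R$ contains a nonempty relatively open subset of the hyperplane $\{\omega:\nu^\top\hat\omega=0\}$.

**Definition 3.1.** A weight region $R$ is *tame* if

- (T1) the set $\sqrt R:=\{\sqrt\omega:\omega\in R\}$ is convex, and
- (T2) every supporting vector of $R$ has exactly one negative entry.

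**Theorem 3.1.** *Let $R$ be a weight region.*

*(a) If $R$ is tame, then $X$ is convex for every instance, and $N_R(\epsilon)=O(k\ln(k/\epsilon))$ with an absolute constant.*

*(b) If $R$ is not tame, then $X$ is nonconvex for some instance, and*
$$
N_R(\epsilon)=\Omega(\epsilon^{-1/2}),\qquad N_R(\epsilon)=O(\epsilon^{-(k-1)/2}).
$$

For $k=2$ the two bounds in (b) agree. For every $k$, the upper bound is attained on two large classes of regions.

**Theorem 3.2.** *If a weight region $R$ is compact, or has a flat supporting vector with no zero entry, then $N_R(\epsilon)=\Theta(\epsilon^{-(k-1)/2})$.*

The proofs are completed in Subsection 5.4.

### 3.2. Convexity of the set of centers

Condition (T2) concerns only hyperplanes that touch $R$ inside $\Delta$. We therefore need the following form of separation.

**Lemma 3.1.** *If a closed segment $S\subset\Delta$ misses $R$, then some supporting vector $\nu$ satisfies $\nu^\top\hat\omega<0$ for all $\omega\in S$.*

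*Proof.* Choose a compact convex set $S_0\subset\Delta\setminus R$ containing $S$ in its interior, and a point $p\in R$. Put $S_t:=(1-t)S_0+tp$ for $t\in[0,1]$. By compactness, there is a least $\tau$ with $S_\tau\cap R\neq\emptyset$, and $\tau>0$.

The set $Z:=\bigcup_{t<\tau}S_t$ is convex and misses $R$. Hence some nonconstant affine function is nonpositive on $Z$ and nonnegative on $R$. It vanishes on $S_\tau\cap R$, and it is negative on the interior of $Z$, which contains $S$. ∎

**Proposition 3.1.** *If $R$ is tame, then $X$ is convex for every instance.*

*Proof.* Take $\xi,\xi'\in X$ and $\eta,\eta'\in Q$ with $\omega:=\xi\circ\eta$ and $\omega':=\xi'\circ\eta'$ in $R$. Suppose that $\zeta:=\lambda\xi+(1-\lambda)\xi'\notin X$ for some $\lambda\in(0,1)$. Put $\eta^\theta:=\theta\eta+(1-\theta)\eta'$.

The segment $\{\zeta\circ\eta^\theta:\theta\in[0,1]\}$ lies in $\Delta$ and misses $R$. Lemma 3.1 gives a supporting vector $\nu$ with
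$$
\nu^\top(\hat\zeta\circ\hat\eta^\theta)<0\qquad\text{for all }\theta\in[0,1]. \tag{1}
$$
Let $\nu_j$ be its only negative entry. The Cauchy–Schwarz inequality gives, in every coordinate,
$$
\hat\zeta\circ\hat\eta^\theta\ge u^2,\qquad u:=\sqrt{\lambda\theta}\,\sqrt{\hat\omega}+\sqrt{(1-\lambda)(1-\theta)}\,\sqrt{\hat\omega'} .
$$
Choose $\theta\in(0,1)$ so that
$$
\frac{\theta\hat\eta_j}{\lambda\hat\xi_j}=\frac{(1-\theta)\hat\eta'_j}{(1-\lambda)\hat\xi'_j}.
$$
Then equality holds in coordinate $j$, so $\nu^\top(\hat\zeta\circ\hat\eta^\theta)\ge\nu^\top u^2$. The vector $u/u_0$ is a convex combination of $\sqrt{\hat\omega}$ and $\sqrt{\hat\omega'}$. Thus (T1) gives $\nu^\top u^2\ge0$, contradicting (1). ∎

We also record a consequence of (T2) for later use.

**Lemma 3.2.** *Assume (T2). If two supporting vectors at the same point have their negative entries in different positions, then each is a negative multiple of the other.*

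*Proof.* Let the positions be $i\ne j$. Every nonzero vector on the segment joining the two vectors is again supporting. The parts of the segment where entry $i$ is negative and where entry $j$ is negative are nonempty and relatively open. By (T2) they are disjoint. Some vector on the segment therefore has no negative entry, and it must be zero. ∎

## 4. Algorithms

Both algorithms below are deterministic and ask questions only at admissible centers.

### 4.1. The convex case

For a continuous concave function with oscillation $B$ on a $d$-dimensional convex body, the best of $q$ iterates of the center-of-gravity method has error at most $B(1-\exp(-1))^{q/d}$ [2, Theorem 2.1].

If $X$ is convex and is not a single point, we apply this method to the closure of $X$ in its affine hull. Here $d\le k$ and $B\le\sqrt k$. The iterates lie in the relative interior, hence in $X$. This proves the following.

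**Proposition 4.1.** *On an instance with $X$ convex, $O(k\ln(k/\epsilon))$ questions suffice, with an absolute constant.*

### 4.2. An algorithm for arbitrary regions

For general $R$ we run Kelley's method over $X$.

**Algorithm:**

- Step 1: Choose $\xi^1\in X$ and set $j=1$.
- Step 2: Ask for $U(\xi^j)$ and a supergradient $g^j$. Set $T_j(\xi):=U(\xi^j)+(g^j)^\top(\xi-\xi^j)$.
- Step 3: If $j=q$, return an admissible weight vector for the best point found.
- Step 4: Choose $\xi^{j+1}\in X$ that maximizes $\min_{i\le j}T_i$ over $X$ to within $\epsilon/2$. Increase $j$ and return to Step 2.

**Proposition 4.2.** *There is a constant $C_k$, depending only on $k$, such that the algorithm succeeds whenever $q>C_k\epsilon^{-(k-1)/2}$.*

*Proof.* Suppose that all $q$ points have error greater than $\epsilon$. Put $d_i:=\sup_XU-\epsilon/2-U(\xi^i)$. By concavity, $\epsilon/2<d_i\le\sqrt k\,\|g^i\|$. For $i<j$, Step 4 and the supergradient inequality give
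$$
(g^i)^\top(\xi^j-\xi^i)\ge d_i,\qquad (g^j)^\top(\xi^i-\xi^j)\ge d_j-d_i. \tag{2}
$$

Divide the indices into groups according to
$$
\delta\le d_i<\tfrac54\delta,\qquad \gamma/2<\|g^i\|\le\gamma,
$$
where $\delta=(5/4)^\alpha\epsilon/2$ and $\gamma=2^{-\beta}$ for integers $\alpha,\beta\ge0$. Fix a nonempty group, and set $\sigma:=\delta/\gamma\le\sqrt k$ and $n^i:=g^i/\|g^i\|$. For $i<j$ in this group, (2) gives
$$
(n^i)^\top(\xi^j-\xi^i)\ge\sigma,\qquad (n^j)^\top(\xi^i-\xi^j)\ge-\sigma/2. \tag{3}
$$
The points $z^i:=\xi^i-n^i$ therefore satisfy
$$
\|z^j-z^i\|^2\ge4(n^i-n^j)^\top(\xi^j-\xi^i)\ge2\sigma.
$$

Let $Z\subseteq[0,1]^k$ be the convex hull of the points $\xi^i$ of the group. By (3), $(n^i)^\top(\xi-z^i)\ge1-\sigma/2$ for every $\xi\in Z$. Hence $1-\sigma/2\le\operatorname{dist}(z^i,Z)\le1$. The balls of radius $\sqrt\sigma/2$ about the $z^i$ are disjoint and lie in
$$
\{z:\ |\operatorname{dist}(z,Z)-1|\le(\sigma+\sqrt\sigma)/2\}.
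$$
This set has volume $O(\sqrt\sigma)$, with a constant depending only on $k$. For $\sigma\ge1$ this holds because the set is bounded. For $\sigma<1$ it follows from Steiner's formula, whose coefficients for $Z$ are at most those for the cube.

The group thus has $O(\sigma^{-(k-1)/2})$ members. Since $\sigma=(5/4)^\alpha2^\beta\epsilon/2$ and $k\ge2$, summing over $\alpha$ and $\beta$ gives $q=O(\epsilon^{-(k-1)/2})$. ∎

## 5. Lower bounds

### 5.1. Hiding the best center

**Lemma 5.1.** *Consider an instance and a concave 1-Lipschitz function $V:\mathbb R^k\to\mathbb R$ with $V\le0$ on $X$. Let $\xi^1,\ldots,\xi^M$, with $M\ge2$, lie in the closure of $X$. Suppose that every segment $[\xi^i,\xi^j]$ with $i\neq j$ contains a point where $V>\epsilon$. Then at least $M/2-1$ questions are needed on this instance. If $V$ is nondecreasing, this holds even for nondecreasing utilities.*

*Proof.* Choose $\gamma>\epsilon$ such that each segment contains a point where $V\ge\gamma$. For every $\xi$, fix an affine function $T_\xi\ge V$ with $T_\xi(\xi)=V(\xi)$. Say that $\xi$ *reveals* $j$ if $T_\xi(\xi^j)<\gamma$.

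No point reveals two indices, since otherwise $V\le T_\xi<\gamma$ on a whole segment. Also, $\xi^i$ reveals $i$, so it reveals no other index. We may therefore define
$$
U_j:=\inf\{T_\xi:\ \xi\text{ does not reveal }j\}.
$$
This function is concave and 1-Lipschitz, and it is nondecreasing if $V$ is. It satisfies $U_j\ge V$ and $\sup_XU_j\ge U_j(\xi^j)\ge\gamma$. If $\xi$ does not reveal $j$, then $U_j(\xi)=V(\xi)$, and the slope of $T_\xi$ is a supergradient of $U_j$ at $\xi$. Let the DM with utility $U_j$ give this answer.

Fix the random choices of an algorithm that asks at most $q$ questions, and run it with the answers $T_\xi$. Its questions and its output reveal at most $q+1$ indices. For any other index $j$, the run on $U_j$ is identical and ends at a point with $U_j\le0$, so it fails. Averaging over $j$ and the random choices gives $(q+1)/M\ge1/2$. ∎

The next lemma lets us prescribe the dual set $Q$.

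**Lemma 5.2.** *Let $\sigma>0$ and $M\ge2$. Let $\xi^j>0$ and $\eta^j\ge\sigma e$, for $j=1,\ldots,M$, satisfy*
$$
\xi^j\circ\eta^j\in R,\qquad(\eta^i)^\top\xi^j<1\qquad\text{for all }i,j.
$$
*Let $V:\mathbb R^k\to\mathbb R$ be concave and $L$-Lipschitz, and suppose that*

*(i) $\xi\circ\eta\notin R$ whenever $\xi>0$, $V(\xi)>0$ and $\eta\in\operatorname{conv}\{\eta^1,\ldots,\eta^M\}$;*

*(ii) every segment $[\xi^i,\xi^j]$ with $i\ne j$ contains a point where $V>\gamma>0$.*

*Then $N_R(\sigma\gamma/L)\ge M/2-1$.*

*Proof.* Consider the instance
$$
x\ge0,\qquad(\eta^j)^\top x\le\sigma\quad(j=1,\ldots,M), \tag{4}
$$
whose driving factors are the coordinates of $x\in\mathbb R^k$. They are at most 1. By the definition of $B_y$, the set $\sigma Q$ consists of the convex combinations of the $\eta^j$ with positive coefficients. By (i), the 1-Lipschitz function $x\mapsto(\sigma/L)V(x/\sigma)$ is nonpositive on $X$.

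As $\eta\in\sigma Q$ tends to $\eta^j$, the point $\sigma\,\xi^j\circ\eta^j/\eta$ tends to $\sigma\xi^j$. It eventually lies in the open set $P$, and hence in $X$. We can now apply Lemma 5.1 to the points $\sigma\xi^j$. ∎

### 5.2. Bounds from one supporting vector

**Proposition 5.1.** *Let $\nu$ be a supporting vector of $R$, with $I:=\{i:\nu_i>0\}$ and $J:=\{i:\nu_i<0\}$. Put $d:=|I|+|J|-2$ if $\nu$ is flat, and $d:=|J|-1$ otherwise. If $d\ge1$, then $N_R(\epsilon)=\Omega(\epsilon^{-d/2})$.*

*Proof.* Let $\nu$ support $R$ at $\omega^*$. In the flat case, take $\omega^*$ in a relatively open subset of the hyperplane that is contained in $R$. Put $c_i:=|\nu_i|\hat\omega_i^*$, and scale $\nu$ so that $\sum_Ic_i=\sum_Jc_i=1$.

Let $H$ be the set of $h\in\mathbb R^{k+1}$ that vanish outside $I\cup J$ and satisfy
$$
\sum_{i\in J}c_ih_i=0,\qquad\sum_{i\in I}c_i\exp(2h_i)=1. \tag{5}
$$
If $\nu$ is not flat, we also require $h_i=0$ for $i\in I$. In either case, $H$ is a smooth $d$-dimensional manifold containing $0$.

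Let $\tilde h$ be $h$ with the signs of its entries in $J$ reversed. Define $\eta(h),\xi(h)\in\mathbb R^k$ by
$$
\hat\eta(h):=\frac{\exp(h)}{\exp(h_0)},\qquad\hat\xi(h):=\frac{\hat\omega^*\circ\exp(\tilde h)}{\exp(\tilde h_0)}.
$$
By (5), $\xi(h)\circ\eta(h)$ lies on the supporting hyperplane. If $\nu$ is not flat, it equals $\omega^*$. Since $\eta(0)=e$ and $\xi(0)=\omega^*$, there is a compact neighborhood $H_0$ of $0$ in $H$ such that
$$
\xi(h)\circ\eta(h)\in R,\qquad\eta(h)\ge e/2,\qquad\eta(h)^\top\xi(h')<1\qquad(h,h'\in H_0).
$$

For small $\delta$, choose a finite set $\Lambda\subset H_0$ of $\Omega(\delta^{-d})$ points at mutual distances at least $\delta$. Define
$$
V(\xi):=\min_{h\in\Lambda}\ -\nu^\top\big(\hat\xi\circ\exp(h)\big).
$$
This function is concave, with a Lipschitz bound independent of $\delta$. If $V(\xi)>0$, then $\nu^\top(\hat\xi\circ\hat\eta)<0$ for every $\eta\in\operatorname{conv}\{\eta(h):h\in\Lambda\}$. So condition (i) of Lemma 5.2 holds.

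For distinct $h',h''\in\Lambda$, put $a:=(\exp(\tilde h')+\exp(\tilde h''))/2$. The point $\zeta$ with $\hat\zeta=\hat\omega^*\circ a/a_0$ lies on $[\xi(h'),\xi(h'')]$, and
$$
a_0V(\zeta)=\min_{h\in\Lambda}\Big(\sum_{i\in J}c_ia_i\exp(h_i)-\sum_{i\in I}c_ia_i\exp(h_i)\Big).
$$
Using (5), the weighted arithmetic-geometric mean inequality and the Cauchy–Schwarz inequality give
$$
\sum_{i\in J}c_ia_i\exp(h_i)\ge\prod_{i\in J}a_i^{c_i}=\prod_{i\in J}\Big(\cosh\frac{h_i'-h_i''}2\Big)^{c_i},
$$
$$
\sum_{i\in I}c_ia_i\exp(h_i)\le\Big(\sum_{i\in I}c_ia_i^2\Big)^{1/2}=\Big(1-\frac14\sum_{i\in I}c_i\big(\exp(h_i')-\exp(h_i'')\big)^2\Big)^{1/2}.
$$
As $H_0$ is compact, it follows that $V(\zeta)\ge\kappa\|h'-h''\|^2\ge\kappa\delta^2$, with $\kappa>0$ independent of $\delta$. Apply Lemma 5.2 with $\delta$ a sufficiently large constant multiple of $\sqrt\epsilon$. ∎

### 5.3. Regions whose square root is not convex

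Proposition 5.1 covers every violation of (T2). For a violation of (T1), we take the primal and dual points to be equal and place them on the boundary of $\sqrt R$. No smoothness of $R$ is assumed. For $v\in\mathbb R^{k+1}$, let $v_{-j}$ denote $v$ with entry $j$ deleted.

**Proposition 5.2.** *If $R$ satisfies (T2) but not (T1), then $N_R(\epsilon)=\Omega(\epsilon^{-1/2})$.*

*Proof.* Lemma A.1 provides an index $j$, a function $G(v)=v_j-f(v_{-j})$ on $\mathbb R^{k+1}$, and a continuous curve $v(t)>0$, $t\in[0,1]$, with the following properties.

- (P1) $f$ is Lipschitz, positively homogeneous, and nondecreasing on $\mathbb R^k_+$.
- (P2) $G(\sqrt{\hat\omega})\le0$ for every $\omega\in R$.
- (P3) $G(v(t))=0$, and $v(t)/v_0(t)\in\{1\}\times\sqrt R$.
- (P4) $v_{-j}(t)$ is affine in $t$. The function $\psi(t):=v_j(t)$ is not concave, but $\psi(t)-Kt^2/2$ is concave for some $K$.

By Lemma A.2, there are $\kappa>0$ and a set $E\subset[0,1]$ of positive outer measure such that
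$$
\frac{t'-r}{t'-t}\psi(t)+\frac{r-t}{t'-t}\psi(t')\ge\psi(r)+\kappa(r-t)(t'-r) \tag{6}
$$
whenever $t<t'$ belong to $E$ and $t\le r\le t'$.

For small $\delta$, choose $t_1<\cdots<t_{2M-1}$ in $E$ with gaps at least $\delta$ and $M=\Omega(1/\delta)$. By (6), the piecewise linear interpolant of $\psi$ at these nodes is convex and is at least $\psi$ on $[t_1,t_{2M-1}]$. Since $\psi(t)=f(v_{-j}(t))$ and $v_{-j}(t)$ is affine, $G\ge0$ on the convex hull of the points $v(t_p)$. By homogeneity, $G\ge0$ on the convex cone $D$ that they generate.

Let $L$ be a Lipschitz constant of $G$, and define
$$
F(v):=\sup\{\tau-L\|v-u-\tau e_j\|:\ u\in D,\ \tau\ge0\}.
$$
Since $G(u+\tau e_j)\ge\tau$ for $u\in D$, we have $F\le G$. Thus $F$ is finite, concave and $L$-Lipschitz. For $u\in D$ and $\tau\ge0$, the definition gives
$$
F(v+u)\ge F(v),\qquad F(u+\tau e_j)\ge\tau. \tag{7}
$$

We apply Lemma 5.2 with $V(\xi):=F(\hat\xi)$ and the $M$ pairs
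$$
\hat\xi^p=\hat\eta^p:=v(t_p)/v_0(t_p),\qquad p\text{ odd}.
$$
By (P3), $\xi^p\circ\eta^p\in R$. In particular, all the points $\xi^p$ have norm less than 1, so their inner products are less than 1. Their entries have a positive lower bound independent of $\delta$.

To check (i), let $\xi>0$ with $V(\xi)>0$, and let $\eta$ lie in the convex hull of the $\eta^p$. Then $\hat\eta\in D$. For $\lambda:=\hat\xi_j/\hat\eta_j$ we have
$$
\hat\xi+\lambda\hat\eta\ge2\sqrt\lambda\,\sqrt{\hat\xi\circ\hat\eta},
$$
with equality in coordinate $j$. By (P1) and (7),
$$
2\sqrt\lambda\,G\Big(\sqrt{\hat\xi\circ\hat\eta}\Big)\ge G(\hat\xi+\lambda\hat\eta)\ge F(\hat\xi+\lambda\hat\eta)\ge F(\hat\xi)>0.
$$
So $\xi\circ\eta\notin R$ by (P2).

To check (ii), let $p<p'$ be odd. By (6) with $r=t_{p+1}$, the segment $[v(t_p),v(t_{p'})]$ contains a point $v=v(t_{p+1})+\tau e_j$ with $\tau\ge\kappa\delta^2$. The point $v/v_0$ lies on $[\hat\xi^p,\hat\xi^{p'}]$, and (7) gives
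$$
F(v/v_0)\ge\frac{\kappa\delta^2}{\max_tv_0(t)}.
$$
Taking $\delta$ to be a sufficiently large constant multiple of $\sqrt\epsilon$ completes the proof. ∎

### 5.4. Proofs of the main theorems

*Proof of Theorem 3.1.* Part (a) follows from Propositions 3.1 and 4.1. In part (b), the upper bound is Proposition 4.2. The lower bound is Proposition 5.1 if (T2) fails, and Proposition 5.2 otherwise. If $X$ were convex for every instance, Proposition 4.1 would contradict this lower bound. ∎

*Proof of Theorem 3.2.* If $R$ is compact, let $\beta$ be the maximum of $(1+\omega_1+\cdots+\omega_{k-1})/\omega_k$ over $R$. Then $(-1,\ldots,-1,\beta)$ is a supporting vector with $k$ negative entries. For this vector, and also for a flat supporting vector with no zero entry, Proposition 5.1 applies with $d=k-1$. Proposition 4.2 gives the matching upper bound. ∎

## 6. Illustrative examples

**Example 1 (intervals on the cube).** Consider $0\le x\le e$, with driving factors $\xi=x$ and
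$$
R=\Big[\frac1{4k},\frac1{2k}\Big]^k.
$$
Here $B_y=\{(\eta,\eta):\eta>0,\ e^\top\eta=1\}$. Every $\xi\in X$ satisfies $\sum_i\omega_i/\xi_i=1$ for some $\omega\in R$, so $\sum_i1/\xi_i\ge2k$. Define
$$
V(\xi):=\min\Big\{\sum_i\theta_i^2\xi_i:\ \theta\ge0,\ e^\top\theta=1\Big\}-\frac1{2k}.
$$
This function is concave, nondecreasing and 1-Lipschitz. For $\xi>0$ it equals $(\sum_i1/\xi_i)^{-1}-1/(2k)$, so $V\le0$ on $X$.

The choice $\omega=e/(2k)$ shows that $X$ contains the $(k-1)$-dimensional surface
$$
\Sigma:=\Big\{\xi\in[3/8,3/4]^k:\ \sum_i1/\xi_i=2k\Big\}.
$$
Since $\sum_i1/\xi_i$ is strongly convex on this box, $V=\Omega(\delta^2)$ at the midpoint of any two points of $\Sigma$ at distance at least $\delta$. Lemma 5.1 therefore forces $\Omega(\epsilon^{-(k-1)/2})$ questions on this one polytope, even for nondecreasing utilities.

For an explicit bound, let $k$ be even. Take the points with $k/2$ entries equal to $3/8$ and $k/2$ entries equal to $3/4$. They lie in $\Sigma$, and any two differ in at least two coordinates. Their midpoint has $\sum_i1/\xi_i\le2k-4/9$, and hence $V>1/(9k^2)$. Accuracy $1/(9k^2)$ thus requires at least
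$$
\frac12\binom{k}{k/2}-1
$$
questions.

For $k=20$, the upper end of the range proposed in [7], this is $92{,}377$ questions. With unrestricted weights, the bound in Subsection 4.1 gives the same accuracy with fewer than $430$.

At the points of $\Sigma$, the other $k$ weights equal $(1/\xi_i-1)/(2k)$. Both lower bounds therefore persist if those weights are also confined to the interval $[1/(6k),5/(6k)]$.

**Example 2 (polyhedral regions).** Let $R$ be the intersection of $\Delta$ with a polyhedron, and suppose that $R$ has nonempty interior. Consider the facets that meet $\Delta$. Then $R$ is tame if and only if both of the following hold:

1. Each facet inequality has the form $\hat\omega_j\le\beta\hat\omega_i$, with $\beta>0$ and $i,j\in\{0,\ldots,k\}$.
2. Facets with a common point in $\Delta$ have the same index $j$.

Indeed, a facet with three or more nonzero coefficients rules out tameness by Proposition 5.1 and Theorem 3.1(a). Lemma 3.2 gives the second condition. Conversely, the first condition makes the inequalities linear in $\sqrt{\hat\omega}$, which gives (T1). Every supporting vector is a nonnegative combination of active facet vectors, so the second condition gives (T2).

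Lower bounds on the weights are tame, with $j=0$. So is the region where $\omega_1\le\omega_i$ for all $i$, with $j=1$. In contrast, the region where $\omega_1\ge\omega_i$ for all $i$ has the supporting vector $(0,k-1,-1,\ldots,-1)$, and so does the ranking $\omega_1\ge\cdots\ge\omega_k$. For $k\ge3$, both require $\Omega(\epsilon^{-(k-2)/2})$ questions. The region $e^\top\omega\ge1/2$ falls under Theorem 3.2.

**Example 3 (a tame cap on every weight).** For $k\ge3$, require
$$
\omega_j\le\Big(\sum_{i\ne j}\sqrt{\omega_i}\Big)^2\qquad(j=1,\ldots,k).
$$
The right-hand sides are concave, so this defines a weight region. It satisfies (T1) because the inequalities are linear in $\sqrt\omega$. No two of them are tight at the same positive point, which gives (T2). This restriction keeps any one factor from taking almost all of the factor weight, and it still allows a logarithmic number of questions.

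## 7. Extensions and conclusion

### 7.1. Factors appended to a bounded system

In [7, Section 4.3], driving factors may be appended to a system that is already bounded. Proposition 5.1 remains valid for this narrower class of instances whenever $\nu_0<0$.

To see this, add the constraints $\pm x_i\le K\sigma$ to (4), with $K$ large. The set $P$ is unchanged. The set $\sigma Q$ lies in the convex hull of the $\eta^j$ and the points $\pm e_i/K$, and its closure still contains each $\eta^j$. For $\eta=\pm e_i/K$ and $0<\xi\le e/\sigma$,
$$
\nu^\top(\hat\xi\circ\hat\eta)=\nu_0\pm\nu_i\xi_i/K<0.
$$
The rescaled function $V$ is therefore still nonpositive on $X$. This covers all compact regions and the region $e^\top\omega\ge1/2$.

The bound for rankings does not carry over to this class. In such instances, $Q$ contains all sufficiently small positive vectors, so a ranking alone excludes no center.

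### 7.2. Conclusion

For convex restrictions on the weights of the driving factors, the logarithmic worst-case number of questions extends to the tame regions and to no others. The bounds count questions only, and Step 4 of the general algorithm may be computationally hard.

The polytopes of Section 5 grow with $1/\epsilon$. This cannot be avoided for all regions: if $R$ is a half-space, then on a fixed instance $X$ is a finite union of convex sets. Example 1 shows that a fixed polytope does suffice for intervals.

For $k\ge3$, we have not determined the exact exponent for non-tame regions outside Theorem 3.2. For a full ranking, it lies between $(k-2)/2$ and $(k-1)/2$.

## Appendix A. The boundary of a region that violates (T1)

We use the Tietze–Nakajima theorem [11]: a closed connected set in Euclidean space is convex if each of its points has a neighborhood whose intersection with the set is convex.

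**Lemma A.1.** *If $R$ satisfies (T2) but not (T1), then there exist $j$, $f$ and a continuous curve $v(t)>0$ with properties (P1)–(P4).*

*Proof.* We first find $\omega^*\in R$ such that $\sqrt R$ has nonconvex intersection with every ball centered at $\sqrt{\omega^*}$. Suppose there is no such point. Any two points of $\sqrt R$ are joined by a path in $\sqrt R$. The convex hull $Z$ of this path is a compact subset of the convex set $\sqrt\Delta$. The component of $\sqrt R\cap Z$ containing the path is closed, connected and locally convex, hence convex. This gives (T1), a contradiction.

The point $\omega^*$ is not interior to $R$, so $R$ has supporting vectors there. We claim that they all have their negative entry in the same position $j$. Otherwise, Lemma 3.2 shows that they are exactly the nonzero multiples of one vector $\nu$. Applying (T2) to $\nu$ and $-\nu$ shows that $\nu$ has only two nonzero entries. The normal cone at $\omega^*$ is then a line, so $R$ coincides near $\omega^*$ with a hyperplane $\hat\omega_i=\beta\hat\omega_l$. But then $\sqrt R$ also coincides locally with a hyperplane, contrary to the choice of $\omega^*$.

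Limits of unit supporting vectors at points tending to $\omega^*$ are supporting vectors at $\omega^*$. Hence $\omega^*$ has a compact neighborhood $B\subset\Delta$ such that every supporting vector at a point of $R\cap B$ has $\nu_j<0$. Scale these vectors so that $\nu_j=-1$, and let $\mathcal M$ be the set of the resulting vectors $\mu=\nu_{-j}$.

Each $\mu$ is nonnegative by (T2), and satisfies $\mu^\top\hat\omega_{-j}=\hat\omega_j$ for some $\omega\in B$. Thus $\mathcal M$ is bounded and does not contain $0$. Define
$$
f(z):=\inf_{\mu\in\mathcal M}(\mu^\top z^2)^{1/2}.
$$
Properties (P1) and (P2) follow. Also, $G(v^*)=0$ for $v^*:=\sqrt{\hat\omega^*}$.

If $\omega\notin R$ is close enough to $\omega^*$, then its nearest point in the closure of $R$ lies in $R\cap B$, and $\omega$ violates a supporting inequality there. Consequently, for $\omega$ near $\omega^*$,
$$
\omega\in R\iff G(\sqrt{\hat\omega})\le0. \tag{8}
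$$
If $f$ were concave near $v^*_{-j}$, then (8) would make $\sqrt R$ convex near $\sqrt{\omega^*}$. So there are segments $z(t)=p+tu$, $t\in[0,1]$, arbitrarily close to $v^*_{-j}$, along which $f$ is not concave.

Set $v_{-j}(t):=z(t)$ and $v_j(t):=f(z(t))$. For a segment close enough to $v^*_{-j}$, we have $v(t)>0$, and (P3) follows from (8) and homogeneity. Finally,
$$
\frac{d^2}{dt^2}\big(\mu^\top z(t)^2\big)^{1/2}\le\frac{\mu^\top u^2}{(\mu^\top z(t)^2)^{1/2}}\le K
$$
for some $K$ independent of $t$ and $\mu\in\mathcal M$. Therefore $f(z(t))-Kt^2/2$ is an infimum of concave functions, which gives (P4). ∎

**Lemma A.2.** *Let $\psi$ be continuous and not concave on $[0,1]$, and let $\psi(t)-Kt^2/2$ be concave. Then (6) holds for some $\kappa>0$ and some set $E$ of positive outer measure.*

*Proof.* Let $\psi'$ denote the right derivative on $(0,1)$. Since $\psi'(t)-Kt$ is nonincreasing, $\psi'$ has a derivative $\psi''$ almost everywhere, and
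$$
\psi'(t')-\psi'(t)\le\int_t^{t'}\psi''\qquad(t<t').
$$
As $\psi$ is not concave, $\psi''>0$ on a set of positive measure.

For each $t$ in that set, there are a rational $\rho>0$ and an open interval $S\ni t$ with rational endpoints such that
$$
\rho\le\frac{\psi'(r)-\psi'(t)}{r-t}\le\frac32\rho\qquad(r\in S,\ r\ne t).
$$
There are countably many pairs $(\rho,S)$, so one pair serves a set $E$ of positive outer measure. Integration gives, for $t\in E$ and $r\in S$,
$$
\frac\rho2(r-t)^2\le\psi(r)-\psi(t)-\psi'(t)(r-t)\le\frac{3\rho}4(r-t)^2.
$$
Let $t,t'\in E$ and $r=(1-\lambda)t+\lambda t'$ with $\lambda\in[0,1]$. By exchanging $t$ and $t'$, we may assume $\lambda\le1/2$. Then
$$
(1-\lambda)\psi(t)+\lambda\psi(t')-\psi(r)\ge\Big(\frac\lambda2-\frac{3\lambda^2}4\Big)\rho(t'-t)^2\ge\frac\rho8\lambda(1-\lambda)(t'-t)^2.
$$
This is (6) with $\kappa=\rho/8$. ∎
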